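# MINIMAX OPTIMALITY OF TRANSFORMED ROBBINS–MONRO PROCEDURES IN NONSMOOTH HIGH-DIMENSIONAL PROBLEMS WITH INDEPENDENTLY OBSERVED COORDINATES

Claude

*Autonomous unpublished manuscript*

We consider the estimation of the zero of $M(x)+Kx$, $x\in\mathbb R^d$, where $K>0$ is known and $M$ is monotone but need not be continuous. The coordinates of $M(x)$ are bounded, and are observed independently through an arbitrary known dominated family of distributions. Let $n$ be the expected number of observations. If $n\to\infty$ and $d/(n\log n)\to\infty$, then $nK^2$ times the minimax mean square error per coordinate, over all sequential procedures, tends to the value $V$ of a problem of unbiased estimation for a single coordinate. When $V$ is finite, it is attained by a Robbins–Monro procedure applied to transformed, replicated observations.

*Key words and phrases.* Robbins–Monro, transformation of observations, minimax risk, unbiased estimation, sequential design, oracle complexity.

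## 0. Summary

The optimal transformation of the observations is characterized for an arbitrary dominated family of response distributions. In the high-dimensional setting just described, the resulting procedure is shown to be asymptotically minimax.

For each $n$ and each $d\ge Cn\log 2n$, with $C$ an absolute constant, the minimax root mean square error is found within a factor of ten, whether or not $V$ is finite. When the range of the coordinates of $M$ is centered at zero, the same quantity gives the minimax error of nonsmooth convex minimization over a ball, up to an absolute constant. For translation families $V$ exceeds the Fisher bound, and tends to it as the range of $M$ shrinks.

## 1. Introduction

Robbins and Monro [23] proposed to locate the zero $\theta$ of a regression function by the recursion $X_{j+1}=X_j-a_jY_j$, where $Y_j$ is a response observed at $X_j$. Anbar [4] asked which transformation $g(Y_j)$ should replace $Y_j$ when the family of response distributions is given. He, and independently Abdelhamid [1], answered the question for translation families on the line. Under regularity conditions the best transformation is the score function. It gives the asymptotic variance $1/(\alpha^2I)$, where $\alpha$ is the slope at $\theta$ and $I$ is the Fisher information. Anbar also observed that Huber's minimax theorem [16] carries over.

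We take up two questions. What is the best transformation for an arbitrary family? Can a sequential procedure of any other kind do better?

We answer both in the setting usual in the complexity theory of optimization, where the dimension $d$ is large and the regression function need not be smooth. We are given a dominated family $\{P_\lambda\}$ and a bounded function $t(\lambda)$. An observation at $x$ has independent coordinates. The $i$th has distribution $P_\lambda$ for some unknown $\lambda$ with $t(\lambda)=M_i(x)$. The function $M$ is monotone, and we seek the zero of $M(x)+Kx$. This includes the minimization of a convex function with a quadratic penalty. The responses may be noisy, censored, quantal or contaminated, and $\lambda$ may contain an infinite-dimensional nuisance parameter.

We allow a transformation to use a random number of observations at the same point. Its cost is the expected number of observations, multiplied by its largest second moment about a constant. Let $V(b)$ be the least cost of estimating $t(\lambda)$ with bias at most $b$, and put

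$$V=V(0),\qquad \rho(n)=\inf_{b\ge0}\left\{b+\sqrt{V(b)/n}\right\}. \tag{1}$$

These quantities involve neither the dimension nor a sequential design. Let $R(n,d)$ be the minimax mean square error per coordinate among all procedures with expected sample size at most $n$. Our main result, Theorem 4, is that

$$\rho(n)/10\le K\sqrt{R(n,d)}\le\rho(n)\qquad\text{if } d\ge Cn\log 2n, \tag{2}$$

$$nK^2R(n,d)\to V\qquad\text{if } n\to\infty,\quad d/(n\log n)\to\infty . \tag{3}$$

The upper bounds come from transformed Robbins–Monro (TRM) procedures. Thus, when $V<\infty$, the familiar practice of feeding the best unbiased gradient estimator to stochastic gradient descent cannot be improved in this setting, even in the leading constant.

The answer differs from Anbar's for the following reason. In high dimension a monotone function can take quite different values at all the points visited, however close they are to $\theta$. Only the average of these values locates $\theta$. The transformation must therefore have the right mean over the whole range of $M$.

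For fixed dimension and a regression function which is smooth at its zero, efficiency has been studied by Fabian [9], Polyak and Juditsky [20], Duchi and Ruan [8], and Yu, Banerjee and Ritov [26], among others. Those results do not cover the present regime, in which the Fisher bound is unattainable.

Nemirovski and Yudin [19], Raginsky and Rakhlin [22] and Agarwal et al. [3] found minimax rates for normal errors and for classes defined by moments. Acharya et al. [2] and Menart and Nikolov [18] treated private and quantized gradients. These results concern particular response models and do not identify the constant. Recent sharp results include the worst-case analysis of stochastic gradient descent on smooth functions by Grimmer and Shen [12] and the optimal failure exponent of van Parys [24]. We know of no earlier determination of the minimax risk for an arbitrary response family, even up to a constant factor.

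The work closest to ours in method concerns the estimation of a linear functional from a nonsequential sample. Donoho and Liu [7] showed that a two-point bound gives the rate. Juditsky and Nemirovski [17] and Polyanskiy and Wu [21] showed by convex duality that an average of transformed observations is optimal up to a constant. Our Theorem 2 adapts this duality, which for unbiased estimation goes back to Barankin [5], to a random number of replicates.

Several other ingredients are borrowed. The product of cost and variance is the efficiency criterion of Glynn and Whitt [11], and its role in optimization is studied in [15]. Our recursion is a form of dual averaging [25]. The telescoping device in Lemma 1 is that of Blanchet and Glynn [6]. The use of maxima of linear functions for lower bounds comes from [19].

## 2. Preliminaries and assumptions

On $\mathbb R^d$ we use $\langle x,y\rangle=d^{-1}\sum x_iy_i$ and $|x|^2=\langle x,x\rangle$. Subgradients refer to this inner product. A scalar used as a vector stands for the vector with all coordinates equal to it.

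ASSUMPTION (A 1). *The known family $\{P_\lambda:\lambda\in\Lambda\}$ of distributions on a measurable space is dominated by a $\sigma$-finite measure. The known function $t:\Lambda\to\mathbb R$ satisfies $\sup t=-\inf t=G$, where $0<G<\infty$.*

ASSUMPTION (A 2). *To each $x\in\mathbb R^d$ correspond unknown states $\lambda_1(x),\dots,\lambda_d(x)$ in $\Lambda$. Given the past, an observation at $x$ has independent coordinates with distributions $P_{\lambda_i(x)}$. These distributions, and the numbers $M_i(x)=t(\lambda_i(x))$, depend measurably on $x$.*

ASSUMPTION (A 3). *For a known $K>0$ and some $\theta\in\mathbb R^d$,*

$$\langle M(x)+K\theta,\;x-\theta\rangle\ge0\qquad\text{for all }x .$$

Equivalently, $\langle M(x)+Kx,x-\theta\rangle\ge K|x-\theta|^2$. The point $\theta$ is unique, as one sees by taking $x$ midway between two candidates. We call it the zero of $M(x)+Kx$. If $M(x)$ is a subgradient of a convex function $f$, then (A 3) holds with $\theta$ the minimizer of $f(x)+K|x|^2/2$. For the estimation of $\theta$, the centering of $t$ is no restriction, since adding a constant to $t$ amounts to translating $x$.

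A *procedure* chooses its design points, its stopping time and its estimate $\hat\theta$ from the past observations and an independent randomization. For a positive integer $n$, let

$$R(n,d)=\inf\ \sup\ E|\hat\theta-\theta|^2 .$$

The supremum is over all problems satisfying (A 2) and (A 3). The infimum is over procedures whose expected number of observations is at most $n$ in every such problem.

DEFINITION. A *rule* consists of a distribution $(q_m)$ on the positive integers with finite mean $\mu$, measurable real functions $g_m(y_1,\dots,y_m)$, and a constant $c$. Write $E_\lambda g=\sum q_m\int g_m\,dP_\lambda^m$, and similarly for other moments. The rule is required to have

$$v=\sup_\lambda E_\lambda(g-c)^2<\infty .$$

Its *bias* is $\sup_\lambda|E_\lambda g-t(\lambda)|$ and its *cost* is $\mu v$. The infimum of the cost over rules with bias at most $b$ is $V(b)$, which is infinite if there are no such rules.

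For a rule with bias at most $b$,

$$G+|c|=\sup_\lambda|t(\lambda)-c|\le b+\sqrt v . \tag{4}$$

Since $\mu\ge1$ and $V(G)=0$, it follows that

$$V\ge G^2,\qquad G/\sqrt n\le\rho(n)\le G. \tag{5}$$

We shall use two known results.

THEOREM (van Trees; see [10]). *Let $p_u$, $|u|\le a$, be densities which are absolutely continuous in $u$. Suppose that for almost all $u$ the score has mean zero and variance at most $\mathcal I$. If $u$ has the prior density $a^{-1}\cos^2(\pi u/2a)$, then every estimator satisfies $E(\hat u-u)^2\ge(\mathcal I+\pi^2/a^2)^{-1}$.*

THEOREM (Huber [16]). *Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. Then $I(F)=\sup(\int\psi'dF)^2/\int\psi^2dF$, the supremum being over smooth $\psi$ with compact support and $\int\psi^2dF>0$.*

## 3. Optimization problem

A rule determines the following TRM procedure. At stage $j$, draw $m$ from $(q_m)$ independently of the past and take $m$ observations at $X_j$. Apply $g_m$ to each coordinate, and call the resulting vector $U_j$. The recursion is

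$$X_1=-\frac cK,\qquad X_{j+1}=X_j-\frac{U_j+KX_j}{K(j+1)} . \tag{6}$$

THEOREM 1. *Assume* (A 1)–(A 3). *If the rule has bias at most $b$, then for all $d\ge1$ and $j\ge0$,*

$$K\left(E|X_{j+1}-\theta|^2\right)^{1/2}\le b+\sqrt{v/(j+1)} . \tag{7}$$

*Consequently $K\sqrt{R(n,d)}\le\rho(n)$ for all $n$ and $d$.*

PROOF. Put $s=-K\theta$ and $U_0=c$. Then

$$S_j:=\sum_{l=0}^j(U_l-s)=-K(j+1)(X_{j+1}-\theta).$$

Let $r_j$ be the left side of (7), so that $E|S_j|^2=(j+1)^2r_j^2$. Applying (A 3) to points which differ from $\theta$ in one coordinate shows that $|s_i|\le G$. Hence (4) gives (7) for $j=0$.

Given the past, $U_l$ has mean $M(X_l)+\beta_l$ with $|\beta_l|\le b$. By (A 3), $\langle S_{l-1},M(X_l)-s\rangle\le0$. Expanding the square, we obtain

$$E|S_j|^2\le\sum_{l=0}^jE|U_l-s|^2+2b\sum_{l=1}^j l\,r_{l-1}.$$

A sum of squares is least about the mean, so

$$\sum_{l=0}^j|U_l-s|^2\le\sum_{l=0}^j|U_l-c|^2+\frac{|S_j|^2}{j+1}.$$

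The sum on the right has expectation at most $jv$. Therefore

$$j(j+1)r_j^2\le jv+2b\sum_{l=1}^j l\,r_{l-1}.$$

By the induction hypothesis the last sum is at most $bj(j+1)/2+j\sqrt{v(j+1)}$. Thus

$$r_j^2\le \frac v{j+1}+b^2+2b\sqrt{\frac v{j+1}},$$

which is (7).

Finally, $J=\lfloor n/\mu\rfloor$ stages use at most $n$ observations on average, and $v/(J+1)\le\mu v/n$. ∎

We now minimize the cost. Let $\omega$ be a probability on $\Lambda$ with countable support. Let $\nu$ be a signed measure on $\Lambda$ with finite support and total mass zero. Write

$$\nu t=\sum\nu_\lambda t(\lambda),\qquad \|\nu\|=\sum|\nu_\lambda|,\qquad \nu P^m=\sum\nu_\lambda P_\lambda^m,$$

and similarly for $\omega$. Define

$$\chi_m^2(\nu,\omega)=\int\left(\frac{d\,\nu P^m}{d\,\omega P^m}\right)^2d\,\omega P^m ,$$

with the value $\infty$ if the derivative does not exist. Call $(\omega,\nu)$ *feasible* if $\chi_m^2(\nu,\omega)\le m$ for every $m$. This says that the perturbation $\nu$ of the mixing distribution $\omega$ carries at most one unit of information per observation, however many replicates share the same state.

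THEOREM 2. *Under* (A 1), *for every $b\ge0$,*

$$\sqrt{V(b)}=\sup\{\nu t-b\|\nu\|:\ (\omega,\nu)\text{ feasible}\}. \tag{8}$$

*If $V(b)$ is finite, some rule attains it.*

PROOF. Let $W\ge0$ be the supremum. For a feasible pair and a rule with bias at most $b$, the Cauchy–Schwarz inequality gives

$$\nu t-b\|\nu\|\le\sum q_m\int(g_m-c)\,d\,\nu P^m\le\sum q_m\sqrt m\,\|g_m-c\|_{L^2(\omega P^m)}\le\sqrt{\mu v}. \tag{9}$$

It remains to construct, when $W<\infty$, a rule with bias at most $b$ and cost at most $W^2$.

A dominated family has an equivalent countable subfamily [14]. Applying this for each $m$, we obtain a countably supported probability $\gamma$ such that $P_\lambda^m\ll\gamma P^m$ for all $\lambda$ and $m$.

*Step 1: finitely many states.* Let $\mathscr S$ be the convex set of triples $(c,(a_m),(h_m))$ of the following kind. The number $c$ is real. The $a_m$ are nonnegative, finitely many of them are nonzero, and $\sum ma_m\le1$. Each $h_m$ is a bounded measurable function of $m$ responses, and $h_m=0$ if $a_m=0$. We read $0/0$ as $0$.

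We claim that for each finite nonempty $\Lambda_0\subset\Lambda$ and each $\eta\in(0,1)$, some triple satisfies

$$\Big|t(\lambda)-c-\sum_m\int h_m\,dP_\lambda^m\Big|<b+\eta,\qquad \sum_m\int\frac{h_m^2}{a_m}\,dP^m_\lambda<W^2+\eta \tag{10}$$

for all $\lambda\in\Lambda_0$, and also satisfies the second inequality with $\gamma P^m$ in place of $P^m_\lambda$.

Splitting each absolute value into two inequalities, we have finitely many convex inequalities on $\mathscr S$. If they have no common solution, the separating hyperplane theorem gives a convex combination of them which fails throughout $\mathscr S$. Hence there are a finitely supported signed measure $\nu$, a countably supported probability $\omega$ and a number $\kappa\ge0$ such that, on $\mathscr S$,

$$\nu t-c\,\nu(\Lambda)-\sum_m\int h_m\,d\,\nu P^m-b\|\nu\|+\kappa\Big(\sum_m\int\frac{h_m^2}{a_m}\,d\,\omega P^m-W^2\Big)\ge\eta .$$

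Since $c$ is arbitrary, $\nu(\Lambda)=0$. Put $D^2=\sup_m\chi_m^2(\nu,\omega)/m$. Take $a_m=1/m$ for a single $m$, and optimize over $h_m$ and then over $m$. If $\kappa>0$, we find that $D<\infty$ and

$$\nu t-b\|\nu\|\ge\eta+\kappa W^2+\frac{D^2}{4\kappa}\ge\eta+WD .$$

If $\kappa=0$, every $\nu P^m$ must vanish. Then $D=0$, and again $\nu t-b\|\nu\|\ge\eta+WD$.

But $(\omega,\nu/D')$ is feasible for each $D'>D$, so $\nu t-b\|\nu\|\le WD$. This contradiction proves the claim.

*Step 2: passage to the limit.* For the triples of Step 1 put $\alpha_m=\sqrt{a_m}$ and $\varphi_m=h_m/\alpha_m$. The sequences $\alpha$ lie in $\{\alpha\ge0:\sum m\alpha_m^2\le1\}$, which is norm compact in $\ell^2$. The sequences $\varphi$ lie in a fixed ball of the Hilbert space $\mathscr H=\bigoplus_mL^2(\gamma P^m)$. By (10) the numbers $c$ are bounded.

Direct the pairs $(\Lambda_0,\eta)$ by increasing $\Lambda_0$ and decreasing $\eta$. Along a subnet, $c$ converges, $\alpha$ converges in norm, and $\varphi$ converges weakly.

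Fix $\lambda$. Each set $\{\varphi:\sum\int\varphi_m^2dP_\lambda^m\le W^2+\eta\}$ is convex, and is closed in $\mathscr H$ by Fatou's lemma. It is therefore weakly closed and contains the limit.

Next let $p=dP_\lambda^m/d\,\gamma P^m$. For each $A$, the integral $\int_{p\le A}\varphi_m\,dP_\lambda^m$ converges by weak convergence. The integral over $\{p>A\}$ is, eventually and in the limit, at most $[(W^2+1)P_\lambda^m(p>A)]^{1/2}$ in absolute value. Letting $A\to\infty$ shows that $\int\varphi_m\,dP^m_\lambda$ converges to the integral of the limit. As a sequence in $m$, these integrals are eventually bounded in $\ell^2$. Since $\alpha$ converges in norm, the limits satisfy

$$\Big|t(\lambda)-c-\sum\alpha_m\int\varphi_m\,dP_\lambda^m\Big|\le b,\qquad\sum\int\varphi_m^2\,dP^m_\lambda\le W^2$$

for every $\lambda\in\Lambda$.

If $\alpha=0$, take $g=c$. Otherwise put $Q=\sum\alpha_m^2$ and $q_m=\alpha_m^2/Q$, and let $g_m=c+Q\varphi_m/\alpha_m$ when $\alpha_m>0$. This rule has bias at most $b$, $\mu\le1/Q$ and $v\le QW^2$. ∎

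REMARK 1. Suppose that $V<\infty$ and that $(\omega,\nu)$ attains (8) for $b=0$. For an optimal rule, equality then holds throughout (9). The rule uses only sizes $m$ with $\chi_m^2=m$, and for these

$$g_m=c+\frac{\sqrt V}{\mu}\,\frac{d\,\nu P^m}{d\,\omega P^m}\qquad\text{a.e. }[\omega P^m].$$

The optimal transformation is thus again a score function, namely that of a least favorable mixture of states.

The next lemma gives upper bounds for $V$.

LEMMA 1. *Assume* (A 1). *Suppose that there are estimators $T_m(Y_1,\dots,Y_m)$ such that, under every $P_\lambda^m$,*

$$T_m=t(\lambda)+m^{-1}\sum_{j=1}^m\psi_\lambda(Y_j)+e_m,$$

*where $E\psi_\lambda=0$, $E\psi_\lambda^2\le\sigma^2$ and $Ee_m^2\le A^2/m^2$. Then, for each positive integer $\ell$,*

$$\sqrt V\le\sigma+G\sqrt\ell+9A/\sqrt\ell .$$

PROOF. Let $m_k=2^k\ell$ and $h_0=T_\ell$. For $k\ge1$, let $h_k$ be $T_{m_k}$ minus the average of the values of $T_{m_{k-1}}$ on the two halves of the sample. The linear terms cancel, so $h_k$ has $L^2$ norm at most $3A/m_k$. The norm of $h_0$ is at most $G+\sigma/\sqrt\ell+A/\ell$. The expectations of the $h_k$ sum to $t(\lambda)$. Hence, for a feasible pair,

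$$\nu t=\sum_k\int h_k\,d\,\nu P^{m_k}\le \sigma+G\sqrt\ell+\frac A{\sqrt\ell}\Big(1+3\sum_{k\ge1}2^{-k/2}\Big).$$

Now apply (8). ∎

We can now recover the two variances of [4] as limiting cases.

THEOREM 3. (a) *Let $F$ have a density, and let the family be $F(\cdot-t)$, $|t|\le G$. Then*

$$G^2+1/I(F)\le V<\infty,\qquad \lim_{G\to0}V=1/I(F). \tag{11}$$

(b) *Fix $\varepsilon\in(0,1)$. Let the family consist of all $F(\cdot-t)$ with $|t|\le G$ and $F=(1-\varepsilon)\Phi+\varepsilon H$, where $\Phi$ is standard normal and $H$ has a symmetric density. Then* (11) *holds with $F$ replaced by Huber's least favorable distribution $F_0$.*

PROOF. (a) If $I=I(F)$ is infinite, the lower bound is (5). Otherwise take an unbiased rule, and let $Q_t$ be the joint distribution of $m$ and the $m$ responses. The squared Hellinger distance is subadditive over products, so

$$\int\big(\sqrt{dQ_t}-\sqrt{dQ_{t'}}\big)^2\le\mu I(t-t')^2/4 .$$

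Apply the Cauchy–Schwarz inequality to $t'-t=\int(g-t)(dQ_{t'}-dQ_t)$. This gives

$$1\le\tfrac12\sqrt{\mu I}\,\big(\|g-t\|_{L^2(Q_t)}+\|g-t\|_{L^2(Q_{t'})}\big).$$

Here $\|g-t\|^2_{L^2(Q_{t'})}\le v-(t'-c)^2+(t'-t)^2$. Let $t$ be an endpoint with $|t-c|\ge G$, and let $t'\to t$. We get $\mu I(v-G^2)\ge1$, whence $\mu v\ge G^2+1/I$.

For the upper bounds, let $\psi$ be bounded with three bounded derivatives, and put $p(t)=\int\psi(t+z)\,dF(z)$. Suppose that $p'\ne0$ on $[-G_0,G_0]$, where $G_0\ge G$. Extend the inverse of $p$ on this interval to a function $\varphi$ on $\mathbb R$ with bounded continuous second derivative. By Taylor's formula, $T_m=\varphi(m^{-1}\sum\psi(Y_j))$ satisfies Lemma 1, with $A$ independent of $G\le G_0$ and

$$\sigma^2=\sup_{|t|\le G}\operatorname{Var}_t\psi(Y)/p'(t)^2 .$$

The choice $\psi=\arctan$ shows that $V<\infty$. Any smooth $\psi$ with compact support and $\int\psi'dF\ne0$ may be used if $G_0$ is small. Taking $\ell=\lceil1/G\rceil$, we obtain

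$$\limsup_{G\to0}V\le\int\psi^2dF\Big/\Big(\int\psi'dF\Big)^2 .$$

Huber's formula for $I(F)$ completes the proof of (a).

(b) The lower bound follows from (a), applied to the translates of $F_0$.

Let $\psi_0$ be the score of $F_0$, which is the identity truncated at certain levels $\pm k$. Let $\psi$ be its convolution with a centered normal density. Then $\psi$ is odd, strictly increasing and bounded by $k$, and has bounded derivatives. Fix $G_0\ge G$. Let $T_m$ be the zero of $\Psi_m(u)=m^{-1}\sum\psi(Y_j-u)$, projected onto $[-G_0-1,G_0+1]$.

The mean $\Psi$ of $\Psi_m$ vanishes at $t$. Because of the normal component, $-\Psi'$ is bounded away from zero on this interval, uniformly in $H$ and $t$. Hoeffding's inequality therefore gives $P(|T_m-t|\ge x)\le2e^{-c_0mx^2}$ for some $c_0>0$. On the event $|T_m-t|<1$ we have $\Psi_m(T_m)=0$, so that

$$|\Psi'(t)|(T_m-t)-\Psi_m(t)=(\Psi_m'(t)-\Psi'(t))(T_m-t)+O((T_m-t)^2).$$

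The right side has $L^2$ norm $O(1/m)$. The left side is bounded, and the complementary event has exponentially small probability. Thus Lemma 1 applies, with $A$ independent of $G\le G_0$ and

$$\sigma^2=\frac{(1-\varepsilon)\int\psi^2d\Phi+\varepsilon k^2}{\left[(1-\varepsilon)\int\psi'd\Phi\right]^2}.$$

Hence $V<\infty$ and $\limsup_{G\to0}V\le\sigma^2$. The contaminating part of $F_0$ lies outside $[-k,k]$. So as the smoothing is removed, $\sigma^2$ tends to $\int\psi_0^2dF_0/(\int\psi_0'dF_0)^2=1/I(F_0)$. ∎

EXAMPLES. In each example $|t|\le G$.

(i) *Normal errors with variance $\sigma^2$.* The rule $m=1$, $g(y)=y$, $c=0$ attains the lower bound in (11). Thus $V=G^2+\sigma^2$.

(ii) *Uniform errors on $[-\frac12,\frac12]$, with $G\le\frac12$.* Take $m=1$, $c=0$ and

$$g(y)=\tfrac12\operatorname{sign}(y)\,1\{|y|>\tfrac12-G\}.$$

The values $\pm\frac12$ have probabilities $G\pm t$, so the rule is unbiased and has cost $G/2$. Conversely, let $\omega=(\delta_G+\delta_{-G})/2$ and $\nu=(\delta_G-\delta_{-G})/\sqrt{8G}$. Then

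$$\chi_m^2=\frac{1-(1-2G)^m}{2G}\le m,\qquad \nu t=\sqrt{G/2}.$$

Hence $V=G/2$. The untransformed observation has cost $G^2+\frac1{12}$, and the Fisher bound is zero.

(iii) *Cauchy errors.* Here $V<\infty$, but an optimal rule must replicate. To see this, let $f$ be the standard Cauchy density, and suppose that $g\in L^2(f)$ is unbiased on $[-G,G]$. Its expectation is a Poisson integral and is analytic in $t$, so it equals $t$ for all real $t$. But the functions $f(y-t)/(tf(y))$ are bounded in $L^2(f)$ as $t\to\infty$ and tend pointwise to zero. They therefore tend weakly to zero, and $E_tg/t\to0$, a contradiction.

(iv) *Quantal response.* Let $Y\in\{0,1\}$ and $P_t(Y=1)=\Phi(t)$. The construction in the proof of Theorem 3(a), applied to the sample mean, gives $V<\infty$. A rule with bounded $m$ has an expectation which is a polynomial in $\Phi(t)$, and so is biased. An optimal rule must therefore use a random, unbounded number of replicates.

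## 4. A minimax result

We now compare the TRM procedures with all sequential procedures.

THEOREM 4. *There is an absolute constant $C$ such that, under* (A 1)–(A 3), *the following hold.*

(a) *If $d\ge Cn\log2n$, then $\rho(n)/10\le K\sqrt{R(n,d)}\le\rho(n)$.*

(b) *If $n\to\infty$ and $d/(n\log n)\to\infty$, with the family fixed, then $nK^2R(n,d)\to V\in[G^2,\infty]$. If $V<\infty$, the limit is attained by* (6) *with a single rule, which does not depend on $n$, $d$ or $K$.*

*The lower bounds remain true if $M$ is required to be a subgradient of a piecewise linear convex function.*

In the proof, $M$ takes at most $N$ values, drawn at random. The design then acts on the data only through the index of the value met at each step. We allow these indices to be chosen with full knowledge of the problem. They can convey only about $n\log N$ units of information, and this has to be shared among $d$ coordinates.

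To make this precise, let $(\omega,\nu)$ be feasible, with $\tau=\nu t>0$. Suppose that, for some $a,\kappa>0$,

$$\omega_u=\omega_0+u\nu/\tau\ \ge\ \kappa\omega,\qquad|u|\le a, \tag{12}$$

where $\omega_0$ is a countably supported probability. Note that $\omega_ut=\omega_0t+u$.

Draw $u_1,\dots,u_d$ independently from the density $a^{-1}\cos^2(\pi u/2a)$ on $[-a,a]$, and write $\mathbf u=(u_i)$. Given $\mathbf u$, draw independent states $\lambda_{ki}\sim\omega_{u_i}$ for $k\le N$ and $i\le d$. Given all these, draw independent responses $Y_{kij}\sim P_{\lambda_{ki}}$, $j\ge1$. Put

$$B(\ell)=\left(\frac{\ell}{\kappa\tau^2}+\frac{\pi^2}{a^2}\right)^{-1}.$$

LEMMA 2. *Let $L$ and $k_1,\dots,k_L\in\{1,\dots,N\}$ be arbitrary random variables with $EL\le n$. Let $\hat{\mathbf u}$ be a function of the vectors $(Y_{k_jij})_{i\le d}$, $j=1,\dots,L$, and of an independent randomization. Then, for $0<\delta<1$,*

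$$E|\hat{\mathbf u}-\mathbf u|^2\ge(1-\delta)B(n)-\frac{2a^2(n+1)\log2N}{\delta d}. \tag{13}$$

PROOF. We may assume that $|\hat u_i|\le a$. Fix a nonrandom word $\mathbf k=(k_1,\dots,k_\ell)$. Let $\Delta_{\mathbf k}$ be the value of $|\hat{\mathbf u}-\mathbf u|^2$ when the estimator is applied to the responses selected by this word.

Suppose that the letter $k$ occurs $m_k$ times. Given $u_i$, the data in coordinate $i$ form independent groups with distributions $\omega_{u_i}P^{m_k}$. The density of each group is affine in $u_i$, and its score has mean zero for $|u_i|<a$. By (12) and feasibility, the total Fisher information is

$$\sum_k\frac{\chi^2_{m_k}(\nu,\omega_{u_i})}{\tau^2}\le\sum_k\frac{m_k}{\kappa\tau^2}=\frac{\ell}{\kappa\tau^2}.$$

Given the data selected by $\mathbf k$, the $u_i$ are independent. Their posterior variances $w_i$ are independent random variables, and $Ew_i\ge B(\ell)$ by the van Trees inequality.

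Let $z=\delta/(2a^2)$. For $0\le x\le4a^2$ we have $e^{-zx}\le1-zx+z^2x^2/2\le1-z(1-\delta)x$. Conditioning on the data and the randomization, we obtain

$$Ee^{-zd\Delta_{\mathbf k}}\le E\prod_{i=1}^d\big(1-z(1-\delta)w_i\big)\le e^{-zd(1-\delta)B(\ell)} .$$

There are $N^\ell$ words of length $\ell$. Summing over words of all lengths gives

$$E\sum_{\mathbf k}(2N)^{-\ell-1}\exp\big\{zd\,[(1-\delta)B(\ell)-\Delta_{\mathbf k}]\big\}\le1 .$$

Keep only the term of the word which actually occurs. By Jensen's inequality,

$$zd\,\big[(1-\delta)EB(L)-E|\hat{\mathbf u}-\mathbf u|^2\big]\le(n+1)\log2N .$$

Since $B$ is convex and decreasing, $EB(L)\ge B(n)$. ∎

PROOF OF THEOREM 4. The upper bounds, and the existence of the rule in (b), follow from Theorems 1 and 2.

For the lower bounds, take a feasible pair with $\tau=\nu t>0$ and a number $\eta\in(0,1)$. Put $\omega_0=(1-\eta)\omega+\eta|\nu|/\|\nu\|$. Then (12) holds with $\kappa=1-\eta$, provided that

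$$a\le\eta\tau/\|\nu\|. \tag{14}$$

Draw the states $\lambda_{ki}$ as above. Let $\xi_k$ be the vector with coordinates $t(\lambda_{ki})$, and let $\bar\xi=N^{-1}\sum\xi_k$. Given $\mathbf u$, the $\xi_k$ are independent with mean $\omega_0t+\mathbf u$, so

$$E|\bar\xi-\omega_0t-\mathbf u|^2\le G^2/N. \tag{15}$$

Define

$$\theta=-\bar\xi/K,\qquad f(x)=\max_{k\le N}\langle\xi_k,x-\theta\rangle . \tag{16}$$

Let $k(x)$ be the first index attaining the maximum, and put $\lambda_i(x)=\lambda_{k(x)i}$. Then $M(x)=\xi_{k(x)}$ is a subgradient of $f$. Assumption (A 3) holds because

$$\langle M(x)+K\theta,x-\theta\rangle=\max_k\langle\xi_k,x-\theta\rangle-\langle\bar\xi,x-\theta\rangle\ge0 .$$

Apply any procedure to this random problem. Its $j$th observation, taken at $X_j$, can be realized as $(Y_{k_jij})_{i\le d}$ with $k_j=k(X_j)$. The design points are functions of the earlier observations and the randomization. Lemma 2 therefore applies to $\hat{\mathbf u}=-K\hat\theta-\omega_0t$. The maximum risk is at least the average risk, so (15) and Minkowski's inequality give

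$$K\sqrt{R(n,d)}\ge\left[(1-\delta)B(n)-\frac{2a^2(n+1)\log2N}{\delta d}\right]_+^{1/2}-\frac G{\sqrt N}. \tag{17}$$

To prove (a), write $\rho=\rho(n)$ and take $b=2\rho/3$. By (1), $\sqrt{V(b)}\ge\rho\sqrt n/3$. By Theorem 2 there is a feasible pair with $\tau-b\|\nu\|\ge0.33\,\rho\sqrt n$. Take $\eta=2/3$ and $a=\eta b=4\rho/9$. Then (14) holds, and

$$B(n)\ge\rho^2\left(\frac3{0.33^2}+\frac{81\pi^2}{16}\right)^{-1}\ge\frac{\rho^2}{78}.$$

Take $\delta=1/20$ and $N=40000\,n$. By (5), $G/\sqrt N\le\rho/200$. If $C$ is large enough, the term containing $d$ in (17) is at most $\rho^2/1000$. The right side of (17) is then at least

$$\rho\left[(0.95/78-0.001)^{1/2}-0.005\right]>\rho/10 .$$

To prove (b), fix a feasible pair with $\tau>0$, and fix $\eta$, $\delta$ and $A>0$. Take $a=A/\sqrt n$ and $N=n^2$. Then (14) holds for large $n$, and (17) gives

$$\liminf nK^2R(n,d)\ge(1-\delta)\left(\frac1{(1-\eta)\tau^2}+\frac{\pi^2}{A^2}\right)^{-1}.$$

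Let $A\to\infty$ and $\eta,\delta\to0$. The lower limit is at least $\tau^2$, and by Theorem 2 the supremum of $\tau^2$ is $V$. ∎

The same construction applies to convex minimization without a penalty. Replace (A 3) by the assumption that $M(x)$ is a subgradient of a convex function $f$ on $\mathbb R^d$. Let $R_0(n,d)$ be the minimax value of $Ef(\hat x)-\min_{|x|\le1}f(x)$ over procedures with $|\hat x|\le1$ and expected sample size at most $n$. For this problem the centering of $t$ in (A 1) is a real assumption.

THEOREM 5. *Under* (A 1) *and* (A 2), *there is an absolute constant $C$ such that, for $d\ge Cn\log2n$,*

$$\rho(n)/1000\le R_0(n,d)\le3\rho(n).$$

PROOF. Take a rule with bias at most $b$, and put $J=\lfloor n/\mu\rfloor$. If $b\ge G$ or $J=0$, use $\hat x=0$. Its error is at most $G$, and in these cases $G\le b+\sqrt{\mu v/n}$ by (4).

Otherwise (4) gives $|c|<\sqrt v$, so $E|U_j|^2\le4v$. Start at $X_1=0$, and let $X_{j+1}$ be the projection of $X_j-U_j/(2\sqrt{vJ})$ onto the unit ball. Let $x^*$ be a minimizer of $f$ on the ball. Expanding the squared distances to $x^*$ and summing gives

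$$\sum_{j=1}^JE\langle U_j,X_j-x^*\rangle\le2\sqrt{vJ}.$$

By convexity, the average of $X_1,\dots,X_J$ has expected error at most $2b+2\sqrt{v/J}$. Since $J\ge n/(2\mu)$, the upper bound follows.

For the lower bound write $\rho=\rho(n)$. Take $b=\rho/2$ and a feasible pair with $\tau-b\|\nu\|\ge\rho\sqrt n/3$. Put

$$\omega_0=\tfrac16\omega+\tfrac16|\nu|/\|\nu\|+\tfrac23\omega^*,$$

where the two-point distribution $\omega^*$ is chosen so that $\omega_0t=0$. This is possible because the required value of $\omega^*t$ lies in $[-G/2,G/2]$. Then (12) holds with $\kappa=1/6$ and $a=\rho/12$, and $B(n)\ge\rho^2/1500$.

Take $N=10^6n$. Use the function in (16) with $\theta$ replaced by $x^*=-\bar\xi/|\bar\xi|$, or by $0$ if $\bar\xi=0$. Let $r^2=Eu_1^2$. Then $f(x^*)=0$, and for $|x|\le1$,

$$f(x)\ge\langle\bar\xi,x\rangle+|\bar\xi|\ge\frac{|\bar\xi+rx|^2-(|\bar\xi|-r)^2}{2r}. \tag{18}$$

The middle expression is nonnegative, so the minimum of $f$ on the ball is zero.

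Apply Lemma 2 to $\hat{\mathbf u}=-r\hat x$, with $\delta=1/2$. For large $C$ it gives $E|\mathbf u+r\hat x|^2\ge(\rho/60)^2$. By (5) and (15), $E|\bar\xi-\mathbf u|^2\le(\rho/1000)^2$. Also, for large $C$,

$$E(|\mathbf u|-r)^2\le r^{-2}\operatorname{Var}|\mathbf u|^2\le a^2/d\le(\rho/1000)^2 .$$

Hence $E|\bar\xi+r\hat x|^2\ge(\rho/70)^2$ and $E(|\bar\xi|-r)^2\le(\rho/500)^2$. Since $r\le\rho/12$, (18) yields $Ef(\hat x)\ge\rho/1000$. ∎

REMARK 2. The condition on $d$ in Theorem 4 cannot in general be weakened by more than logarithmic factors. Take $\Lambda=\{-G,G\}$ and $t(\lambda)=\lambda$, and let $M$ be observed without error. Then $V=G^2$.

By (A 3), an observation at $x$ places $\theta$ in the ball having the segment from $x$ to $-M(x)/K$ as a diameter. Start with the ball of radius $r=G/K$ about the origin, and always observe at the centroid of the region that remains. A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-e^{-1}$ of its volume [13]. Each observation therefore multiplies the volume by at most this factor.

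The region is an intersection of balls of radius at most $r$. If its diameter is $D$, it contains a ball of radius $D^2/(8r)$ about the midpoint of a diameter. After $n$ observations, therefore,

$$D^2\le8r^2(1-e^{-1})^{n/d}.$$

For $d\le n/(3\log n)$ this gives $nR(n,d)\to0$.

REMARK 3. The least favorable functions $M$ are discontinuous, and the proof uses the independence of the coordinates in an essential way. The lower bounds are not claimed for classes in which $M$ has a prescribed Lipschitz constant, or for response models with dependent coordinates.

## REFERENCES

[1] Abdelhamid, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

[2] Acharya, J., Canonne, C. L., Mayekar, P. and Tyagi, H. (2021). Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.

[3] Agarwal, A., Bartlett, P. L., Ravikumar, P. and Wainwright, M. J. (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* **58** 3235–3249.

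[4] Anbar, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.* **1** 1175–1184.

[5] Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20** 477–501.

[6] Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conference.*

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[8] Duchi, J. C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* **49** 21–48.

[9] Fabian, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

[10] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

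[11] Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Oper. Res.* **40** 505–520.

[12] Grimmer, B. and Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

[13] Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** 1257–1261.

[14] Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* **20** 225–241.

[15] Hu, Y., Chen, X. and He, N. (2021). On the bias-variance-cost tradeoff of stochastic optimization. *Adv. Neural Inform. Process. Systems* **34**.

[16] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[17] Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

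[18] Menart, M. and Nikolov, A. (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

[19] Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[20] Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

[21] Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[22] Raginsky, M. and Rakhlin, A. (2011). Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inform. Theory* **57** 7036–7056.

[23] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[24] van Parys, B. P. G. (2026). A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.

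[25] Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.* **11** 2543–2596.

[26] Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
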